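# The weighted empirical likelihood portmanteau test for ARMA models with nonstationary GARCH innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted empirical likelihood portmanteau test is meant for ARMA models with infinite variance innovations, but its theory requires stationary volatility. This paper finds its limit distribution when the GARCH(1,1) volatility diverges. If the intercept is profiled over the whole real line, the null limit remains chi-squared. The effective sample size, however, is proportional to the logarithm of the ratio of the sample maximum to the threshold in the weights. On the stationarity boundary it is only of order $\sqrt n$, so the ARMA coefficients are estimated at rate $n^{1/4}$ and the test has no power against root-$n$ alternatives. If the intercept is confined to a compact set, the limit gains an independent nonnegative term, which we identify. The test then over-rejects at every level, and its limiting size can be arbitrarily close to one.

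*Keywords: ARMA model; empirical likelihood; ladder heights; nonstationary GARCH; self-weighting*

## 1 Introduction

Let the observations follow the ARMA($p,q$) model with GARCH(1,1) errors,
$$X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\psi_j\varepsilon_{t-j}+\varepsilon_t,\tag{1}$$
$$\varepsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega+a\varepsilon_{t-1}^2+b\sigma_{t-1}^2,\tag{2}$$
where the $\eta_t$ are i.i.d. with mean zero and variance one. The adequacy of (1) is usually judged from residual autocorrelations. The classical test of Box and Pierce (1970) needs independent errors, and Zhu (2016) removed this requirement by a random weighting bootstrap.

To allow infinite variance, Liu, Fan, Zhang and Liu (2022) combined the empirical likelihood of Qin and Lawless (1994) with the self-weighting of Ling (2007). Their weighted empirical likelihood (WeL) test uses
$$w_t=\max(M,v_t),\qquad v_t=\sum_{i=0}^t\kappa_i|X_{t-i}|,\qquad \kappa_i=e^{-\log^2(i+1)},\tag{3}$$
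where $M$ is the 90% sample quantile of the $|X_t|$. With $m$ lags, they obtain a $\chi^2_m$ null limit.

The behaviour of (2) depends on the sign of
$$\nu=\tfrac12E\log(a\eta_t^2+b).$$
A stationary solution exists exactly when $\nu<0$. The volatility diverges almost surely when $\nu>0$, and in probability when $\nu=0$ (Nelson, 1990; Klüppelberg, Lindner and Maller, 2004). In their Remark 2, Liu et al. explain infinite variance as almost sure divergence of $\sigma_t^2$. Their Condition (C4), however, is $\nu<0$, which excludes divergence. So what does the WeL test do when the volatility does diverge?

We answer this for all $\nu\ge0$. Because $\kappa_i$ decays slowly, $w_t$ follows the running maximum of the volatility rather than its current value. An observation matters only if the volatility is near a record and that record exceeds $M$. The information used by the test therefore grows with
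$$\Lambda_n=\log\Big(\max_{t\le n}|X_t|\big/M\Big),$$
which has order $\sqrt n$ when $\nu=0$. The intercept equation is more degenerate still: it is carried by $O_p(1)$ observations near the first passage over $M$. Whether Wilks' theorem survives then depends on the range allowed for the intercept.

The closest results on self-weighting are for stationary series (Ling, 2007; Zhu and Ling, 2011; Liu et al., 2022). For nonstationary GARCH(1,1) models, Jensen and Rahbek (2004) and Francq and Zakoïan (2012, 2013) estimate the volatility coefficients and obtain the usual root-$n$ rate. Rates of order $n^{1/4}$ are familiar from integrable functions of unit root processes (Park and Phillips, 2001), and we borrow the time-change argument of that literature. The clock there is a local time, whereas here it is a running maximum.

Zhu, Cai and Peng (2014) observed that an intercept can destroy Wilks' theorem in predictive regression. Hjort, McKeague and Van Keilegom (2009) gave an example, with independent observations, whose empirical likelihood limit has the same form as our extra term. The main difficulty here is that $M$ depends on the whole sample, so the few relevant observations are selected by the future of the process. We handle this by an exchangeability argument.

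Section 2 states the results, Section 3 concludes, and the Appendix contains the proofs.

## 2 Methodology and main results

Write $\theta=(\mu,\beta^\top)^\top$, where $\beta$ collects the $\phi_i$ and $\psi_j$, and let $\phi(z)=1-\sum\phi_iz^i$ and $\psi(z)=1+\sum\psi_jz^j$. A subscript 0 marks true values, and $\mathsf B$ is the backshift operator. To cover size and local power together, we let
$$\phi_0(\mathsf B)X_t=\mu_0+\psi_0(\mathsf B)(\varepsilon_t+\delta_n\varepsilon_{t-1}),\qquad t\ge1,$$
with $X_t=\varepsilon_t=\sigma_t=0$ for $t\le0$. The null hypothesis is $\delta_n=0$. Put
$$c_n=n\quad\text{if }\nu>0,\qquad c_n=\sqrt n\quad\text{if }\nu=0,$$
and assume throughout that $\sqrt{c_n}\,\delta_n\to\delta\in\mathbb R$.

Fix $u\in(0,1)$, put $t_n=\lceil(1-u)n\rceil$, and let $M$ be the $t_n$th smallest of $|X_1|,\dots,|X_n|$. Liu et al. take $u=0.1$. With residuals $\varepsilon_t(\theta)$ computed from (1), their estimating functions are
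$$U_t(\theta)=\frac{\varepsilon_t(\theta)\,\partial_\mu\varepsilon_t(\theta)}{w_{t-1}^2},\qquad Z_t(\theta)=\varepsilon_t(\theta)H_t(\theta),$$
$$H_t(\theta)=\Big(\frac{\partial_\beta\varepsilon_t(\theta)^\top}{w_{t-1}^2},\ \frac{\varepsilon_{t-1}(\theta)}{w_{t-1}w_{t-2}},\dots,\frac{\varepsilon_{t-m}(\theta)}{w_{t-1}w_{t-1-m}}\Big)^\top .$$
Unless otherwise indicated, $t$ ranges over $m<t\le n$. With $N=n-m$, the log empirical likelihood ratio is
$$\ell(\theta)=-2\log\sup\Big\{\prod_tNp_t:\ p_t\ge0,\ \sum_tp_t=1,\ \sum_tp_tU_t(\theta)=0,\ \sum_tp_tZ_t(\theta)=0\Big\}.$$

The limits involve a version of the model without $\omega$ and $\mu$. Let $\xi_t=\frac12\log(a\eta_t^2+b)$ and $S_t=\xi_1+\dots+\xi_t$. We use two extensions $(\eta^*_j,S^*_j)_{j\in\mathbb Z}$ of this walk.

- The *time-stationary path*, defined for $\nu>0$, has i.i.d. $\eta_j^*$ and $S^*_0=0$.
- The *level-stationary path* is defined for $\nu\ge0$. A *ladder piece* is a string $(\eta_1,\dots,\eta_T)$ with $T=\min\{j:S_j>0\}$, and its height is $S_T$. Take a stationary renewal process on $\mathbb R$ whose spacings are ladder heights, and mark each spacing by its piece. Join the pieces in increasing order, so that the renewal points are the records of $S^*$. Time 0 is the end of the piece that covers level 0. Bertoin and Savov (2011) construct the analogue for Lévy processes.

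For either path, put
$$\varepsilon_j^*=e^{S^*_{j-1}}\eta_j^*,\qquad X_j^*=\phi_0(\mathsf B)^{-1}\psi_0(\mathsf B)\varepsilon_j^*,\qquad v_j^*=\sum_{i\ge0}\kappa_i|X^*_{j-i}|.$$
Define $Z_j^*(\beta)$ and $H_j^*(\beta)$ as above, with data $X^*$, weights $v^*$ and no intercept. On the level-stationary path, let $\tau^*_1$ be the first passage time above level 1, and let
$$\Pi(F)=E\sum_{j=m+1}^{\tau_1^*+m}F_j$$
be the mean of a sequence $F_j$ per unit of level. Set
$$g(\beta)=\Pi\{Z^*(\beta)\},\quad \Gamma=\partial_\beta g(\beta_0),\quad \Sigma=\Pi\{Z^*(\beta_0)Z^*(\beta_0)^\top\},\quad \mathbf d=\Pi\{\varepsilon^*_{j-1}H_j^*(\beta_0)\}.$$

We need the following conditions.

**(A1)** The set $\mathcal B$ is compact with $\beta_0$ in its interior, and $\phi(z)\psi(z)\ne0$ for $|z|\le1$ and $\beta\in\mathcal B$. The polynomials $\phi_0,\psi_0$ have no common root, and at least one has full degree.

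**(A2)** $\omega>0$, $a>0$, $0<b<1$ and $\nu\ge0$. The density of $\eta_t$ is bounded and everywhere positive, and $E|\eta_t|^{2+\iota}<\infty$ for some $\iota>0$.

**(A3)** The function $g$ has no zero in $\mathcal B$ other than $\beta_0$.

Lemma 3 shows that $\Sigma$ is nonsingular and $\Gamma$ has full column rank. It also shows that the identification condition (A3) always holds when $q=0$, and holds for every $q$ when $\mathcal B$ is small enough. Let
$$\Omega=(\Gamma^\top\Sigma^{-1}\Gamma)^{-1},\qquad \mathbf P=\Sigma^{-1}-\Sigma^{-1}\Gamma\Omega\Gamma^\top\Sigma^{-1}.$$

### 2.1 Unrestricted intercept

Let $\ell_{\rm free}=\inf\{\ell(\theta):\theta\in\mathbb R\times\mathcal B\}$.

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(i) $\Lambda_n/c_n\overset{d}{\to}\Lambda$, with $0<\Lambda<\infty$ almost surely. If $\nu>0$, then $\Lambda=u\nu$. If $\nu=0$, then $\Lambda=\max_{[0,1]}\mathcal R-x_\infty$. Here $\mathcal R$ is a reflected Brownian motion from 0 with variance parameter ${\rm var}(\xi_1)$, and $x_\infty$ is the level above which it spends a fraction $u$ of $[0,1]$.*

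*(ii) Under the null hypothesis, $\ell_{\rm free}\overset{d}{\to}\chi_m^2$. Every $\hat\theta$ with $\ell(\hat\theta)\le\ell_{\rm free}+o_p(1)$ satisfies*
$$\sqrt{c_n}\,(\hat\beta-\beta_0)\overset{d}{\longrightarrow}\Lambda^{-1/2}N(0,\Omega),$$
*where the normal vector is independent of $\Lambda$.*

*(iii) In general $\ell_{\rm free}\overset{d}{\to}Q$. Given $\Lambda$, the variable $Q$ is noncentral $\chi^2_m$ with noncentrality $\delta^2\Lambda\,\mathbf d^\top\mathbf P\mathbf d$.*

**Remark 1.** When $\nu=0$, the estimator has exact rate $n^{1/4}$. Every alternative with $\delta_n=o(n^{-1/4})$, including $\delta_n=c/\sqrt n$, has limiting power equal to the level. Alternatives of order $n^{-1/4}$ have nontrivial power whenever $\mathbf d$ is outside the range of $\Gamma$, as it is for example when $p=q=0$. When $\nu>0$ the root-$n$ rate returns, but the noncentrality is proportional to $u$, since the threshold suppresses the first $(1-u)n$ observations.

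### 2.2 Intercept in a compact set

Liu et al. assume a compact parameter space. Accordingly, let $\Theta\subset\mathbb R\times\mathcal B$ be compact with $\theta_0$ in its interior, and put $\ell_\Theta=\inf_\Theta\ell(\theta)$. Define
$$V_j^*=\frac{M^*\varepsilon_j^*}{\max(M^*,v^*_{j-1})^2},\qquad D=2\sup_{\lambda}\sum_{j\in\mathbb Z}\log(1+\lambda V_j^*),\tag{4}$$
where the supremum is over those $\lambda$ that make every $1+\lambda V_j^*$ positive. For $\nu=0$ we use the level-stationary path and $M^*=1$. For $\nu>0$ we use the time-stationary path and $M^*=|X_0^*|$.

**Theorem 2.** *Under (A1)–(A3),*
$$(\ell_{\rm free},\ \ell_\Theta)\overset{d}{\longrightarrow}(Q,\ Q+D),$$
*with $Q$ and $D$ independent, $0\le D<\infty$ almost surely, and $P(D>0)>0$. Moreover, $D\to\infty$ in probability as $a\to\infty$ with the other parameters fixed.*

**Remark 2.** With a compact parameter space, the $\chi^2_m$ critical value thus over-rejects at every level and for every $\nu\ge0$. The limiting size can be arbitrarily close to one, already for autoregressions. This does not contradict Theorem 2 of Liu et al., but it shows that their stationarity condition is necessary. By Theorem 1, freeing the intercept removes the distortion.

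**Remark 3.** The proofs use only that $\kappa_i$ is nonincreasing and summable, with $\kappa_0=1$, $\kappa_{i+j}\ge c\kappa_i\kappa_j$ and $\kappa_i\ge ce^{-\log^2(i+1)}$. Both theorems therefore also hold for $\kappa_i=(i+1)^{-k}$ with any $k>1$.

## 3 Concluding discussions

Self-weighting keeps the null distribution of the empirical likelihood portmanteau test correct beyond the stationarity region, provided that the intercept is unrestricted. On the boundary it does so by discarding all but about $\sqrt n$ observations, so a large $p$-value there is weak evidence of adequacy. The observable quantity $\Lambda_n$ measures this loss.

Our results are asymptotic and concern fixed GARCH(1,1) parameters. We have not treated higher GARCH orders, sequences with $\nu$ tending to zero, or finite-sample accuracy.

## Appendix: Proofs of the main results

Below, $c$ and $C$ are positive constants, "whp" means with probability tending to one, $\mathcal F_t=\sigma(\eta_s:s\le t)$, and $L=\lceil\log^3n\rceil$. Besides the usual ergodic and central limit theorems, we use these published facts.

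- **(F1)** A nondegenerate random walk with nonnegative mean and finite variance has integrable ladder heights, and $P(\max_{i\le j}S_i\le1)=O(j^{-1/2})$ (Feller, 1971, Chapters XII and XVIII).
- **(F2)** A renewal process with integrable, absolutely continuous spacings can be coupled with its stationary version so that the two eventually coincide (Lindvall, 1992). In particular, the level-stationary path is mixing under level shifts.
- **(F3)** Consider an $L^2$-bounded sequence of martingales with vanishing jumps, whose predictable variations are tight with continuous limits. It is tight, its limits are continuous martingales, and the quadratic covariations converge along with it (Jacod and Shiryaev, 2003, Sections VI.4 and VI.6).
- **(F4)** Orthogonal continuous martingales are time changes of independent Brownian motions (Knight, 1971).
- **(F5)** Brownian motion has no point of increase (Dvoretzky, Erdős and Kakutani, 1961).
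- **(F6)** A $U$-statistic of order $k$ in $i$ i.i.d. variables, with kernel in $[0,1]$, deviates from its mean by more than $\zeta$ with probability at most $2\exp(-2\lfloor i/k\rfloor\zeta^2)$ (Hoeffding, 1963).

Put $R_t=\log\sigma_{t+1}$, $\bar R_t=\max_{s\le t}R_s$, $\tau_x=\min\{t\ge0:R_t>x\}$ and $x_n=\log M$. From (2),
$$\sigma_{t+1}^2=\omega\sum_{j=0}^te^{2(S_t-S_j)},\qquad 0\le R_t-R_{t-1}-\xi_t\le Ce^{-2R_{t-1}}\le C.\tag{5}$$
The variable $\xi_t$ is bounded below and unbounded above, has a density, and satisfies $Ee^{2\xi_t}<\infty$.

Fix $\rho<1$ such that all ARMA filters involved, and their derivatives, have coefficients $O(\rho^i)$ uniformly on $\mathcal B$. Define
$$\bar\varepsilon_t=\sum_{i\ge0}\rho^i|\varepsilon_{t-i}|,\qquad \bar\sigma_t=\sum_{i\ge0}\rho^i\sigma_{t-i},\qquad w_t^0=\max(1,v_t),\qquad r_t=\frac{\bar\sigma_t}{w^0_{t-1}},$$
$$\chi_t=\prod_{l=0}^m(1+|\eta_{t+l}|),\qquad V_t=\frac{M\varepsilon_t}{w_{t-1}^2},\qquad \bar V_t=\frac{M\bar\varepsilon_t}{w_{t-1}^2},\qquad A_n=\sum_t\bar V_t .$$
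Note that $r_t$ is $\mathcal F_{t-1}$-measurable and $\chi_t$ is independent of $\mathcal F_{t-1}$. A superscript 0 on $Z_t$ or $H_t$ means that the weights $w^0$ are used. Until the proof of Theorem 1 we set $\mu=\mu_0$, and $H_t$ stands for $H_t(\theta_0)$.

**Lemma 1.** *For any threshold $M\ge1$, the following hold.*

*(i) $w^0_{t+i}\ge c\kappa_iw_t^0$, $\ r_t\le C$, and $1+\bar\varepsilon_t\le C(1+|\eta_t|)\bar\sigma_t$.*

*(ii) Uniformly in $\beta$, the norms of $Z_t$, $\partial_\beta Z_t$, $\varepsilon_tH_t$, $\varepsilon_{t-1}H_t$ and $\sigma_tH_t$ are at most $C\sum_{l=0}^mr_{t-l}\chi_{t-l}$.*

*(iii) Let $\zeta$ be small. Change each $\varepsilon_s$ by at most $\zeta(|\varepsilon_s|+K)$, and the intercept at each date by at most $\zeta K$. Then each of $V_t$, $\bar V_t$ and $Z_t(\theta_0)$ changes by at most $C\zeta\chi_{t-m}$, provided that the weights occurring in it are at least $K$.*

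*Proof.* The function $\log^2(x+e)$ is concave and nonnegative on $[0,\infty)$, hence subadditive. It differs from $\log^2(x+1)$ by a bounded amount, so $\kappa_{i+j}\ge c\kappa_i\kappa_j$. This gives the first inequality. It also shows that the convolution of $\kappa$ with a geometric sequence is $O(\kappa_i)$.

By invertibility and $b<1$, both $|\varepsilon_t|$ and $\sigma_{t+1}$ are bounded by geometrically weighted sums of $1+|X_s|$, $s\le t$. Hence
$$\bar\sigma_{t+1}+\sum_{i\ge0}\kappa_i\bar\varepsilon_{t-i}\le Cw_t^0.\tag{6}$$
Together with $\sqrt a\,|\varepsilon_t|\le\sigma_{t+1}$ and $\sigma_t^2\ge\omega$, this proves (i).

The residual $\varepsilon_t(\theta)$ is bounded by $C(1+|\eta_t|)\bar\sigma_t$. Its derivatives involve only lagged values and are bounded by $C\bar\sigma_t$. This gives (ii).

In (iii), inequality (6) shows that each weight changes by a factor $1+O(\zeta)$. Each numerator factor dated $s$ changes by at most $C\zeta(1+|\eta_s|)w_{s-1}$, and each derivative by at most $C\zeta w_{s-1}$. ∎

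We call $J_x=\{t:\tau_x<t\le\tau_{x+1}+m\}$ the *block* at level $x$. When $\nu=0$ its expected length is not bounded in $x$, but its contribution to the estimating equations is.

**Lemma 2.** *The following hold uniformly in $x$.*

*(i) Let $y\ge1$. Given the past at any stopping time, the number of later dates $t<\tau_x$ with $R_t>x-y$ exceeds $k\lceil y^2\rceil$ with probability at most $(1-c)^k$.*

*(ii) $P(\tau_{x+1}-\tau_x\ge j)\le Cj^{-1/2}$. For $x\ge R_0$, $P(R_{\tau_x}>x+y)\le Ce^{-2y}$.*

*(iii) Let $\varpi=2+\iota/2$. For $k=1,2$, the sum $\sum_{t\in J_x}r_t^{1/2}\chi_t^k$ is bounded in $L^{\varpi/k}$.*

*Proof.* By (5), the increments of $R$ dominate those of $S$. Also $P(S_{\lceil y^2\rceil}>y)\ge c$ for all $y\ge1$. So after each visit above $x-y$, level $x$ is passed within $\lceil y^2\rceil$ steps with probability at least $c$. This proves (i).

The first bound in (ii) follows from (F1). For the second, the expected number of visits to $(x-k,x-k+1]$ before $\tau_x$ is at most $Ck^2$. A jump from there to above $x+y$ has probability at most $Ce^{-2(y+k)}$. Now sum over $k$.

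For (iii), put $r'_t=\sigma_t/w^0_{t-1}$. By Lemma 1, $r'_t\le C$ and $r_t\le C\sum_i\rho^i\kappa_i^{-1}r'_{t-i}$. Therefore
$$B:=\sum_{t\in J_x}r_t^{1/2}\le C+C\sum_{\tau_x<t\le\tau_{x+1}}(r'_t)^{1/2}.$$
For $t=\tau_x+j$ we have $w^0_{t-1}\ge c\kappa_je^x$. Hence, for $2^i\le j<2^{i+1}$,
$$r_t'\le C\min\big\{1,\ e^{R_{t-1}-x+(i+2)^2}\big\}.$$
By (i), the sum of $(r_t')^{1/2}$ over this dyadic range has conditional $L^s$ norm at most $C_s(i+1)^4$, given the past at the start of the range. By (ii), the range is reached with probability at most $C2^{-i/2}$. Thus, for every $s\geq1$,
$$\|B\|_s\le C_s\sum_{i\geq0}(i+1)^42^{-i/(2s)}<\infty .$$

Since $r_t1\{t\in J_x\}$ is predictable, $B'=\sum_{J_x}r_t^{1/2}\chi_t^{2+\iota}$ has bounded mean. Hölder's inequality bounds the sum in (iii) by $B^{1-k/(2+\iota)}(B')^{k/(2+\iota)}$, and (iii) follows. ∎

The same proofs apply to the starred paths after any first passage time at which the future innovations are i.i.d., with $v^*$ in place of $w^0$.

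**Lemma 3.**

*(i) Allow any starting value $R_0\geq\frac12\log\omega$. As $x$, $x-R_0$ and $n$ tend to infinity, the finite-dimensional distributions of*
$$(R_{\tau_x+j}-x,\ \eta_{\tau_x+j},\ e^{-x}X_{\tau_x+j},\ e^{-x}v_{\tau_x+j})_{j\in\mathbb Z}$$
*converge to those of $(S_j^*,\eta_j^*,X_j^*,v_j^*)$ on the level-stationary path.*

*(ii) Let $F_t$ be any quantity in Lemma 1(ii), formed with the weights $w^0$, or its outer product with itself. Let $F^*$ be its starred version. Then*
$$\max_{k\le n}\sup_{\beta}\Big\|\sum_{m<t\le k}F_t-\bar R_k\,\Pi(F^*)\Big\|=o_p(c_n).$$

*(iii) $g(\beta_0)=0$, $\Gamma$ has full column rank, and $\Sigma$ is nonsingular. Condition (A3) holds if $q=0$ or if $\mathcal B$ is small enough.*

*Proof.* (i) Restart at $\tau_{x-K}$, where the overshoot is tight by Lemma 2(ii). For fixed $K$ and $x\to\infty$, (5) shows that $R$ moves as a random walk over any bounded number of steps, up to $o(1)$. The walk has no atoms, so the passage times above $x$ agree whp. Letting $K\to\infty$ and using (F2) gives convergence of the first two coordinates.

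For $j<0$ we have $e^{-x}|\varepsilon_{\tau_x+j}|\le a^{-1/2}$, and all filters are summable. Dominated convergence gives the other coordinates. It also gives convergence of the rescaled residuals and their derivatives, uniformly in $\beta$.

(ii) Fix an integer $K$. By (i), the sum of $F_t$ over $\tau_x+m<t\le\tau_{x+K}+m$ converges in distribution to its starred version. It is uniformly integrable by Lemmas 1(ii) and 2(iii). The $L^1$ ergodic theorem in $C(\mathcal B)$ therefore gives
$$\lim_{K\to\infty}\limsup_{x,n\to\infty}E\sup_\beta\Big\|K^{-1}\sum_{\tau_x+m<t\le\tau_{x+K}+m}F_t-\Pi(F^*)\Big\|=0.$$
By (5), $\bar R_n=O_p(c_n)$. Add these deviations over consecutive groups of $K$ levels. An incomplete group contributes at most $CK$ times the largest block sum, which is $o_p(c_n)$ by Lemma 2(iii).

(iii) By optional stopping, $\Pi(\eta_j^*F_j)=0$ for predictable $F_j$ with $\Pi(|F|)<\infty$. Hence $g(\beta_0)=0$, and the upper block of $\Gamma$ is
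$$\Pi\{(v^*_{j-1})^{-2}\,\partial_\beta\varepsilon_j^*\,\partial_\beta\varepsilon_j^{*\top}\}.$$
For a vector $\lambda_0$, write $\lambda_0^\top\partial_\beta\varepsilon^*_j=\sum_{i\ge1}\alpha_i\varepsilon^*_{j-i}$. If this vanishes for all $j$, then every $\alpha_i=0$, since the most recent innovation present has a conditional density. Then $\lambda_0=0$ by (A1). So the upper block is positive definite, and $\beta_0$ is an isolated zero of $g$. When $q=0$, the first $p$ coordinates of $g$ are affine, so the zero is unique.

If $\Sigma$ annihilates $(\lambda_0^\top,\lambda_1,\dots,\lambda_m)^\top$, level stationarity gives, for all $j$,
$$\frac{\lambda_0^\top\partial_\beta\varepsilon_j^*}{v^*_{j-1}}+\sum_{l=1}^m\lambda_l\frac{\varepsilon^*_{j-l}}{v^*_{j-1-l}}=0.$$
Take $j$ large, fix the earlier past, and let $\eta^*_{j-1}\to\pm\infty$. The first term tends to $\pm\alpha_1$, the term $l=1$ is linear, and the other terms are constant. Thus $\lambda_1=\alpha_1=0$, and the sum over $l\ge2$ vanishes. Successive conditioning gives $\lambda_2=\dots=\lambda_m=0$, and then $\lambda_0=0$. ∎

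Let $G_n=\Lambda_n^{-1/2}\sum_tZ_t(\theta_0)$.

**Lemma 4.** *Theorem 1(i) holds, $n/\tau_{x_n-L}=O_p(1)$, and $x_n\ge n^{1/3}$ whp. Moreover:*

*(i) $A_n$ and $\max_t\sup_\beta\|Z_t\|$ are $o_p(\sqrt{c_n})$.*

*(ii) For $F_t=Z_t$, $\partial_\beta Z_t$ or $Z_tZ_t^\top$, we have $\Lambda_n^{-1}\sum_tF_t\to\Pi(F^*)$ in probability, uniformly in $\beta$.*

*(iii) $(\Lambda_n/c_n,G_n)\overset{d}{\to}(\Lambda,\ \mathcal N+\delta\sqrt\Lambda\,\mathbf d)$, where $\mathcal N\sim N(0,\Sigma)$ is independent of $\Lambda$.*

*Proof.* For small $s>0$ we have $E(\bar\sigma_t/\sigma_t)^s\le\sum_i(\rho^sEe^{-s\xi_1})^i<\infty$. Since $\eta_t$ has finite variance and a bounded density, union bounds give whp, for all $t\le n+m$,
$$|\eta_t|\le n,\qquad \bar\sigma_t\le n^C\sigma_t,\qquad n^{-2}\sigma_t\le|X_t|\le n^C\sigma_t.\tag{7}$$
By (5) and (7), both $R_t$ and $\log|X_{t+1}|$ equal $S_t-\min_{j\le t}S_j+O(\log n)$.

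If $\nu>0$, this is $\nu t+O_p(\sqrt n)$ uniformly in $t\le n$. If $\nu=0$, Donsker's theorem gives
$$n^{-1/2}(S_{\lfloor ns\rfloor},R_{\lfloor ns\rfloor})\Rightarrow(W_s,\mathcal R_s),\qquad \mathcal R_s=W_s-\min_{[0,s]}W.$$
Maxima and quantiles are Lipschitz in the supremum norm. Also $0<x_\infty<\max\mathcal R$, because the occupation measure of $\mathcal R$ has no atoms. This proves the first assertions, and shows that $\Lambda_n=\bar R_n-x_n+O_p(\log n)$.

Next, Lemma 1 and (7) give whp
$$\begin{aligned}&w_{t-1}=M,\quad \bar V_t+\|Z_t\|+\|\partial_\beta Z_t\|\le n^Ce^{-L}&&\text{for }t\le\tau_{x_n-L},\\ &v_{t-1}\ge Me^{L/2},\quad \bar V_t\le n^Ce^{-L/2}&&\text{for }\tau_{x_n+L}<t\le n.\end{aligned}\tag{8}$$
The second line uses $\kappa_n\ge e^{-L/4}$, and it implies that $Z_t=Z_t^0$ for $t>\tau_{x_n+L}+m$. The remaining dates lie in $O(L)$ blocks. By Lemma 2(iii), the largest block sum of $r_t\chi_t$ up to level $\bar R_n$ is $O_p(c_n^{1/\varpi})$. Since $\varpi>2$, we obtain (i) and
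$$\sum_t\sup_\beta\big\|Z_t-Z_t^01\{t>\tau_{x_n}\}\big\|=o_p(\sqrt{c_n}).\tag{9}$$
The same bound holds for the derivatives. Part (ii) now follows from Lemma 3(ii).

For (iii), write $Z_t^0(\theta_0)=\varepsilon_tH_t^0+\delta_n\varepsilon_{t-1}H_t^0$. By Lemma 3(ii), the second term contributes $\delta_n\sqrt{\Lambda_n}\,\mathbf d+o_p(1)$ to $G_n$. Consider the martingale
$$\mathcal M_n(s)=c_n^{-1/2}\sum_{m<t\le ns}\varepsilon_tH_t^0.$$
Its predictable and quadratic variations both equal $\Sigma\bar R_{\lfloor ns\rfloor}/c_n+o_p(1)$, uniformly in $s$. Stop it at $\tau_{Kc_n}+m$ with $K$ large. By Lemma 2(iii), it is then $L^2$-bounded and satisfies the Lindeberg condition.

If $\nu>0$, then $\tau_{x_n}/n\to1-u$, and the functional martingale central limit theorem gives (iii).

If $\nu=0$, the covariation of $\mathcal M_n$ with $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ is at most
$$n^{-3/4}\max_t|\xi_t|\sum_t\|\varepsilon_tH_t^0\|=O_p(n^{-1/4}\log n).$$
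By (F3) and (F4), $\mathcal M_n(s)$ converges jointly with the walk to $\Sigma^{1/2}W'(\max_{[0,s]}\mathcal R)$, where $W'$ is a standard Brownian motion independent of $W$. Since $\bar R_{\tau_{x_n}}=x_n+O_p(\log n)$,
$$\mathcal M_n(1)-\mathcal M_n(\tau_{x_n}/n)\overset{d}{\longrightarrow}\Sigma^{1/2}\{W'(x_\infty+\Lambda)-W'(x_\infty)\}.$$
Given $W$, this limit is $N(0,\Lambda\Sigma)$. With (9), this proves (iii). ∎

The next two lemmas are needed only for Theorem 2.

**Lemma 5.** *Let $\nu=0$.*

*(i) Almost surely, $\mathcal R$ takes values both above and below $x_\infty$ immediately after it first reaches $x_\infty$.*

*(ii) For every $\gamma>0$, whp each of $(x_n-\gamma,x_n)$ and $(x_n,x_n+\gamma)$ contains at least $L^4$ of the values $\log|X_t|$, $t\le n$.*

*Proof.* (i) Fix a rational $s\in(0,1)$. If $x_\infty=\max_{[0,s]}\mathcal R$, then the time spent above this maximum during $[s,1]$ equals $u$. Condition on $W$ up to time $s$ and on its bridge over $[s,1]$. Increasing $W_1-W_s$ strictly increases every positive value of $\mathcal R$ on $(s,1]$. So this occupation time is nondecreasing in $W_1-W_s$, and strictly increasing where it is positive. It therefore equals $u$ with probability zero.

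Thus the running maximum does not stay at $x_\infty$ on any interval, and $\mathcal R$ exceeds $x_\infty$ immediately. By (F5), it also falls below $x_\infty$ immediately.

(ii) Fix $\zeta>0$ and $x\in(\gamma/4)\mathbb Z\cap[2\zeta\sqrt n,\sqrt n/\zeta]$. Call an upcrossing of $[x-L,x+L]$ by $R$ a *trial*. At its start, restart the ARMA recursion from zero. The trial *succeeds* if the restarted series has a log modulus within $\gamma/8$ of $x$ during the trial.

By Lemma 3(i), the conditional success probability is at least some $c>0$. Indeed, by level stationarity, the values $\log|X_j^*|$ meet any given interval with positive probability. On (7), restarting changes the series by at most $n^Ce^{x-L}$. So a success produces a true value $\log|X_t|$ within $\gamma/4$ of $x$.

By Lemma 2(ii), a trial ends below $x+2L$ except with probability $Ce^{-2L}$. Since $\xi_t$ is centred and bounded below, optional stopping shows that the walk rises by $\zeta\sqrt n/2$ before falling by $4L$ with probability $O(L/\sqrt n)$. By (5), $R$ follows the walk up to $o(1)$ for $n$ steps while it stays above $x-L$.

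Consequently, a given upcrossing of $[x-\zeta\sqrt n,x+\zeta\sqrt n]$ is completed by time $n$ with fewer than $L^5$ trials with conditional probability $O(L^6/\sqrt n)$. Moreover, $L^5$ trials give fewer than $L^4$ successes with probability at most $e^{-cL^5}$. So the probability that the first two such upcrossings are both completed by time $n$, each with fewer than $L^4$ successes, is $O(L^{12}/n)$. The union over the $O(\sqrt n)$ values of $x$ has probability $o(1)$.

Finally, by (i), two such upcrossings are completed for every $x$ within $\gamma$ of $x_n$, with probability tending to one as $n\to\infty$ and then $\zeta\to0$. ∎

We identify a summable sequence with the decreasing rearrangements of its positive and negative parts, regarded as a point of $\ell^1\times\ell^1$. Let $\mathbf V_n=(V_t)$ and $\mathbf V^*=(V^*_j)$, and let $A^*$ be the starred version of $A_n$.

**Lemma 6.** *Almost surely $A^*<\infty$, and $E(\sum_{j\ge1}|V_j^*|\mid\mathcal F_0^*)<\infty$, where $\mathcal F^*_j$ is the past of the starred path. Furthermore, $(\mathbf V_n,A_n)\overset{d}{\to}(\mathbf V^*,A^*)$, asymptotically independently of $(\Lambda_n/c_n,G_n)$.*

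*Proof.* **Summability.** Take $\nu=0$. Let $B_k$ be the starred block sum of $r_j^{1/2}\chi_j$ at level $k$, and put $\Delta_k=\tau^*_{k+1}-\tau_k^*$. The dates $\tau_k^*<j\le\tau^*_{k+1}$ contribute to $A^*$ at most
$$Ce^{k/2}B_k\quad(k<0),\qquad C\min(1,e^{-k}/\kappa_{\Delta_k})B_k\quad(k\ge0).$$
By Lemma 2 and the Cauchy–Schwarz inequality, the expectations are $O(e^{k/2})$ and $O(e^{-c\sqrt k})$. Both are summable. When $\nu>0$, the terms with $j\le0$ decay exponentially, and the second bound applies to the others conditionally on $\mathcal F_0^*$.

In the rest of the proof, starred series include the factor $1+\delta_n\mathsf B$. By (6), this changes the weights by a factor $1+O(\delta_n)$, and so it changes $(\mathbf V^*,A^*)$ by $o_p(1)$. Similarly, changing $\log M$ by $o(1)$ changes every term by a factor $1+o(1)$.

**The case $\nu>0$.** Extend $(\eta_t)$ to negative times to form the time-stationary path, and put $\sigma_\infty^2=\omega\sum_{j\ge0}e^{-2S_j}$. By (5),
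$$0\le\sigma_\infty e^{S_t}-\sigma_{t+1}\le e^{-\nu t+o(t)}.$$
Hence $\varepsilon_t-\sigma_\infty\varepsilon^*_t$ and $X_t-\sigma_\infty X_t^*$ are bounded in $t$.

The values $|X_t^*|$ are distinct. They tend to 0 as $t\to-\infty$ and to $\infty$ as $t\to\infty$. So the rank
$$\pi(t)=t+\#\{s>t:|X_s^*|<|X_t^*|\}-\#\{s<t:|X_s^*|>|X_t^*|\}$$
is a bijection of $\mathbb Z$ that commutes with time shifts. Whp $M=\sigma_\infty|X^*_{\pi^{-1}(t_n)}|+O_p(1)$. If $f_t$ is a bounded function of the innovations shifted by $t$, the usual argument for bijective shifts gives
$$Ef_{\pi^{-1}(t_n)}=\sum_{t\in\mathbb Z}E[f_t;\ \pi(t)=t_n]=\sum_{t\in\mathbb Z}E[f_0;\ \pi(0)=t_n-t]=Ef_0 .$$
Since $M$ is exponentially large, Lemma 1(iii) now gives the stated convergence.

By (8) and the uniform approximation $\log|X_t|=\nu t+O_p(\sqrt n)$, the pair $(\mathbf V_n,A_n)$ is determined, up to $o_p(1)$, by the innovations before time $t_n+n^{3/4}$. Up to $o_p(1)$, $G_n$ is the sum over later dates. The martingale central limit theorem applies to that sum conditionally on the past, because its limiting variance is deterministic. This gives independence.

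**The case $\nu=0$.** We show that the threshold is almost unchanged when the ladder pieces near it are permuted with earlier ones.

*Step 1: ladder pieces.* Fix a small $\zeta>0$ such that $x_\infty$ has no atom in $\zeta\mathbb N$, and fix $\alpha\in\zeta\mathbb N\cap[\zeta,1/\zeta]$. Let $T_0=\tau_{\alpha\sqrt n}$. Cut the later innovations into i.i.d. ladder pieces, ending at times $T_1<T_2<\cdots$, and put $h_i=R_{T_0}+S_{T_i}-S_{T_0}$. Exponential bounds give whp, for all $i\le n$,
$$h_{i+1}-h_i\le C\log n,\qquad h_{i+L^2}-h_i\ge4L.\tag{10}$$

Call $i$ *admissible* if $T_i\le n$ and $h_i\le(\alpha+\zeta)\sqrt n$. Let $E_\alpha$ be the event that no piece starting at or below $(\alpha+\zeta)\sqrt n$ falls by more than $\alpha\sqrt n/2$. On $E_\alpha$, (5) shows that $R_t$ is within $Cne^{-\alpha\sqrt n}$ of $R_{T_0}+S_t-S_{T_0}$ from $T_0$ to every admissible $T_i$.

Let $X^{(i)}$ be the model restarted at $T_i$, with zero presample values, $\log\sigma_{T_i+1}=h_i$ and the same later innovations. Let $y_i$ be the $(n-t_n+1)$th largest of $\log|X_t^{(i)}|$, $T_i<t\le n$, or $-\infty$ if there are too few values.

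Let $\mathcal G_i$ be generated by $\mathcal F_{T_0}$, the unordered collection of the first $i$ pieces, and all later pieces. Then $T_j$, $h_j$ and $X^{(j)}$ are $\mathcal G_i$-measurable for all $j\ge i$.

*Step 2: locating the threshold.* The recursion for $R$ is 1-Lipschitz in its starting value. So on $E_\alpha$ and (7), for admissible $i$,
$$|X_t-X_t^{(i)}|\le e^{h_i-5L}+e^{-L/2}|X_t|,\qquad T_i+L^2<t\le n.$$
By (7), Lemma 2(i) and a union bound over integer levels, whp at most $L^3$ dates $t\le T_i$ have $\log|X_t|>h_i-4L$. Apart from $2L^3$ dates, therefore, the log moduli above $h_i-4L$ in the two samples agree within $o(1)$.

By Lemma 5(ii), moving $2L^3$ places along the order statistics changes $x_n$ by $o_p(1)$. Hence, on $E_\alpha$,
$$|x_n-y_i|=o_p(1)\quad\text{uniformly over admissible $i$ with }\max(x_n,y_i)\ge h_i-3L.\tag{11}$$

Let $I$ be the largest admissible $i$ with $h_i-y_i\le2L$, and define
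$$E'_\alpha=E_\alpha\cap\{I\text{ exists},\ I\ge n^{1/4},\ h_I-y_I\ge L\}.$$
Then $E_\alpha'\cap\{I=i\}\in\mathcal G_i$.

By (11), $E'_\alpha$ forces $x_n/\sqrt n$ into $[\alpha,\alpha+\zeta]$ up to $o_p(1)$. So these events are asymptotically disjoint. By Lemma 5(i), the oscillation of $\mathcal R$ between its first passages over $x_\infty-2\zeta$ and $x_\infty+2\zeta$ tends to zero with $\zeta$. With (10) and (11), this gives
$$\lim_{\zeta\to0}\liminf_{n\to\infty}P\Big(\bigcup_\alpha E'_\alpha\Big)=1.\tag{12}$$

On $E'_\alpha\cap\{I=i\}$, the pair $(\Lambda_n/c_n,G_n)$ equals a $\mathcal G_i$-measurable variable $\Psi_i$ up to $o_p(1)$. To construct $\Psi_i$, compute $\Lambda_n$ from $X^{(i)}$ and $y_i$. Then sum the restarted $Z_t^0(\theta_0)$ over the dates more than $m$ steps after the restarted log volatility passes $h_i+L$. The retained terms agree with the true ones by Lemma 1(iii), with $K=e^{h_i+L/2}$. The omitted terms are negligible by (8), or lie in $O(L)$ blocks and are controlled as in (9).

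*Step 3: the configuration near the threshold.* Given $L^2$ consecutive pieces and $d\in[L,2L]$, form their walk, shifted so that it ends at height $d$. Let $\Phi(d)$ be the pair $(\mathbf V,A)$ computed from this walk as in (4), with $M^*=1$ and no earlier innovations.

Let $d_i$ be $h_i-y_i$ rounded to a multiple of $1/n$. On $E'_\alpha$, the pair $(\mathbf V_n,A_n)$ equals $\Phi(d_I)+o_p(1)$, evaluated on pieces $I-L^2+1,\dots,I$. Indeed, by (10) and (11), the innovations before these pieces are at most $CMe^{-L}$, so Lemma 1(iii) applies. Dates outside these pieces are negligible as in (8).

For i.i.d. pieces, $\Phi(d)\overset{d}{\to}(\mathbf V^*,A^*)$ uniformly in $d\in[L,2L]$. To see this, read the pieces downward from height $d$. By (F2), whp they coincide with those of a level-stationary path below height $d-L/2\ge L/2$. The missing early innovations are handled by Lemma 1(iii). The later terms of $\Phi(d)$ are whp at most $n$ in number, and each is at most $n^Ce^{-L/2}/\kappa_n$. The omitted terms of the stationary path are tails of the convergent series $A^*$.

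*Step 4: averaging.* Let $f$ and $f'$ be Lipschitz functions with values in $[0,1]$. Evaluate $\Phi(d)$ on the last $L^2$ of the first $i$ pieces. By exchangeability, $E\{f(\Phi(d))\mid\mathcal G_i\}$ is a $U$-statistic of order $L^2$ in the first $i$ pieces.

Apply (F6) with a union bound over $n^{1/4}\le i\le n$ and the $O(nL)$ grid values of $d$. By Step 3, all these conditional expectations are uniformly within $o_p(1)$ of $Ef(\mathbf V^*,A^*)$. Since $d_i$, $\Psi_i$ and $E'_\alpha\cap\{I=i\}$ are $\mathcal G_i$-measurable, summing over $i$ yields
$$E\big[f(\mathbf V_n,A_n)f'(\Lambda_n/c_n,G_n);E'_\alpha\big]=Ef(\mathbf V^*,A^*)\,E\big[f'(\Lambda_n/c_n,G_n);E'_\alpha\big]+o(1).$$
Sum over the finitely many $\alpha$ and use (12). ∎

**Proof of Theorem 1.** Part (i) was proved in Lemma 4. Let $\ell_0(\theta)$ be the ratio without the constraint on $U_t$, so that $\ell_0\le\ell$. Write $\mu=\mu_0+Mz$ and $\tilde U_t=-MU_t$. By convex duality (Owen, 2001),
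$$\ell(\theta)=2\sup_{\lambda_0,\lambda}\sum_t\log\{1+\lambda_0\tilde U_t(\theta)+\lambda^\top Z_t(\theta)\},\tag{13}$$
and $\ell_0$ is obtained by fixing $\lambda_0=0$.

Put $f_t=-\partial_\mu\varepsilon_t(\theta)=1/\psi(1)+O(\rho^t)$. Then $\varepsilon_t(\theta)=\varepsilon_t(\mu_0,\beta)-Mzf_t$, and therefore
$$\tilde U_t(\theta)=\tilde U_t(\mu_0,\beta)-zk_t,\qquad k_t=f_t^2M^2/w_{t-1}^2.$$
Whp, uniformly in $\beta$,
$$\sum_t|\tilde U_t(\mu_0,\beta)|\le C(1+A_n),\qquad \sum_tk_t\ge c\,\tau_{x_n-L},\tag{14}$$
where the second bound comes from (8).

Call a random sequence $\theta_n$ *moderate* if $z_n=o_p(n^{-1/2})$. For such a sequence, since $M\le w_t$,
$$\sum_t\|Z_t(\theta_n)-Z_t(\mu_0,\beta_n)\|\le C|z_n|\sum_{t\le n}r_t\chi_t+Cnz_n^2=o_p(\sqrt{c_n}).\tag{15}$$

*The reduced ratio.* Let $\theta_n$ be moderate with $\ell_0(\theta_n)=O_p(1)$. Take $\lambda$ of length $\Lambda_n^{-1/2}$ in the direction of $\sum_tZ_t(\theta_n)$. Lemma 4 and (15) give whp
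$$\ell_0(\theta_n)\ge2\Big\|\Lambda_n^{-1/2}\sum_tZ_t(\theta_n)\Big\|-C.$$
Hence $g(\beta_n)\to0$, and $\beta_n\to\beta_0$ by (A3). Since $\Gamma$ has full rank, a Taylor expansion then gives $\vartheta_n:=\sqrt{\Lambda_n}(\beta_n-\beta_0)=O_p(1)$.

Conversely, let $\theta_n$ be moderate with $\vartheta_n=O_p(1)$. By Lemma 4 and (15), uniformly for bounded $\lambda$,
$$\sum_t\log\{1+\Lambda_n^{-1/2}\lambda^\top Z_t(\theta_n)\}=\lambda^\top(G_n+\Gamma\vartheta_n)-\tfrac12\lambda^\top\Sigma\lambda+o_p(1).$$
By concavity,
$$\ell_0(\theta_n)=(G_n+\Gamma\vartheta_n)^\top\Sigma^{-1}(G_n+\Gamma\vartheta_n)+o_p(1),\tag{16}$$
and the optimal weights satisfy $\max_t|Np_t-1|=o_p(1)$. The quadratic form has minimum $Q_n=G_n^\top\mathbf PG_n$, attained at $\vartheta_n^\circ=-\Omega\Gamma^\top\Sigma^{-1}G_n$.

*Upper bound.* Fix $\beta=\beta_0+\vartheta_n^\circ/\sqrt{\Lambda_n}$, and let $z$ range over $|z|\le K(1+A_n)/\tau_{x_n-L}$. These values are moderate by Lemma 4. Whp the optimal weights for $\ell_0$ are continuous in $z$ on this interval and satisfy $\frac12\le Np_t\le2$.

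For a large constant $K$, (14) shows that $\sum_tp_t\tilde U_t$ has opposite signs at the two endpoints. It therefore vanishes at some $z$, and there $\ell=\ell_0$. Hence $\ell_{\rm free}\le Q_n+o_p(1)$.

*Lower bound.* In (13), take $\lambda=0$ and $\lambda_0=-{\rm sign}(z)/\{2C(1+A_n)\}$, with $C$ as in (14). Since $1-x+y\ge(1-x)(1+y)$ for $x,y\ge0$,
$$\ell(\theta)\ge-2\log2+2\log\Big(1+|\lambda_0z|\sum_tk_t\Big).$$
So $\ell(\theta_n)=O_p(1)$ implies $z_n=O_p\{(1+A_n)/n\}$, and $\theta_n$ is moderate. Thus (16) applies to every approximate minimizer. We conclude that
$$\ell_{\rm free}=Q_n+o_p(1),\qquad \sqrt{\Lambda_n}(\hat\beta-\beta_0)=\vartheta_n^\circ+o_p(1).$$
The matrix $\Sigma^{1/2}\mathbf P\Sigma^{1/2}$ is a projection of rank $m$. Parts (ii) and (iii) now follow from Lemma 4(iii). ∎

**Proof of Theorem 2.** Every sequence in $\Theta$ has $z_n=O(1/M)$ and is moderate. Suppose that also $\vartheta_n=O_p(1)$. By (8) and Lemma 6,
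$$\sum_t|\psi_0(1)\tilde U_t(\theta_n)-V_t|\le C(\|\beta_n-\beta_0\|+|\delta_n|)A_n+o_p(1)=o_p(1).$$

The sequence $\mathbf V^*$ is summable and has entries of both signs. So $\sum_j\log(1+\lambda_0V_j^*)$ is strictly concave on a bounded open interval and tends to $-\infty$ at both ends. In particular $D<\infty$, and the functional $D(\cdot)$ defined by (4) is continuous at $\mathbf V^*$.

Pass to subsequences and almost surely convergent versions. On compact subsets of this interval, and for bounded $\lambda$,
$$\begin{aligned}&\sum_t\log\{1+\lambda_0\psi_0(1)\tilde U_t+\Lambda_n^{-1/2}\lambda^\top Z_t\}\\&\qquad=\sum_t\log(1+\lambda_0V_t)+\sum_t\log(1+\Lambda_n^{-1/2}\lambda^\top Z_t)+o_p(1).\end{aligned}$$
Indeed, the cross terms total $O_p(\Lambda_n^{-1/2}\max_t\|Z_t\|)=o_p(1)$. By concavity the suprema also separate:
$$\ell(\theta_n)=D(\mathbf V_n)+\ell_0(\theta_n)+o_p(1).$$

Taking $\theta_n=\theta_0$ gives $\ell_\Theta=O_p(1)$. Approximate minimizers over $\Theta$ therefore have $\ell_0=O_p(1)$, and so $\vartheta_n=O_p(1)$. By (16),
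$$\ell_\Theta=Q_n+D(\mathbf V_n)+o_p(1).$$
Lemma 6 gives the joint limit and the independence.

Next, $D=0$ exactly when $\sum_jV_j^*=0$. The $V_j^*$ with $j\ge1$ are martingale differences, and their sum is conditionally integrable by Lemma 6. Hence
$$E\Big(\sum_{j\in\mathbb Z}V_j^*\Bigm|\mathcal F_1^*\Big)=\sum_{j\le0}V_j^*+V_1^*.$$
Given $\mathcal F_0^*$, the right side has a density. Thus $P(D>0)>0$.

Finally, let $a\to\infty$, so that $\nu>0$. For $a\ge1$,
$$\sqrt a\,|\eta_j^*|\le|\varepsilon_j^*/\varepsilon_{j-1}^*|\le\sqrt a\,|\eta^*_j|(1+1/|\eta^*_{j-1}|).$$
Since $E\big|\log|\eta_1|\big|<\infty$, we have $\sum_{j<0}|\varepsilon_j^*|=o(|\varepsilon_0^*|)$ almost surely. Hence $M^*\sim v_0^*\sim|\varepsilon_0^*|$, which gives $\sum_{j\le0}|V_j^*|=O(1)$ and $|V_1^*|\to\infty$.

Invertibility gives $v^*_{j-1}\ge c|\varepsilon^*_{j-1}|$ with $c$ free of $a$. So for $j\ge2$,
$$|V_j^*|\le Ca^{1-j/2}\,\frac{|\eta_j^*|(1+1/|\eta_{j-1}^*|)}{|\eta_1^*\cdots\eta_{j-1}^*|}.$$
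It follows that $s:=\sum_{j\ne1}|V_j^*|$ stays bounded almost surely. Taking $\lambda={\rm sign}(V_1^*)/(2s)$ in (4) yields $D\ge2\log\{|V_1^*|/(4s)\}\to\infty$. ∎
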